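\documentclass[11pt]{article}
\usepackage{times,fullpage,parskip,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathbb B}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\RanAPI}{RandomAPI}
\DeclareMathOperator{\VarAPI}{VariationAPI}

\title{One-Shot Private Evolution:\\ A Single Sketch Steers Any Generator Near-Optimally}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
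Private Evolution (PE) makes differentially private synthetic data by alternating between a generative model and votes on the sensitive data, spending privacy budget in every round. We prove that the alternation is unnecessary. One private sketch, computed without the generator, is enough to steer the generator by post-processing. For a generator of effective rank $\lambda$ and an arbitrary dataset of $n$ points in the unit ball, polynomially many generator calls give Wasserstein error $O(\sqrt\lambda)\cdot\OPT_\kappa+\tilde O(\kappa/(\eps n))$ for all $\kappa$ at once, where $\OPT_\kappa$ is the error of the best $\kappa$-point summary. The bound is free of the ambient dimension and needs no doubling condition, cluster structure or warm start. More generally, approximation ratio $O(\gamma)$ is attained with additive error $\tilde O(\kappa\sqrt\lambda/(\gamma\eps n))$ and $\exp(\tilde O(\lambda/\gamma^2))$ calls. We show that both costs are necessary up to logarithmic factors, even for fully interactive algorithms. We also give a federated version in which each user sends one message.
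\end{abstract}

\section{Introduction}

A differentially private (DP) synthetic dataset can be shared and analyzed freely once it has been produced. For text and images, a leading way to produce one is Private Evolution (PE) \cite{LGK24,XLB24}. A foundation model proposes variations of the current synthetic samples, each sensitive record votes for the nearest one in an embedding space, and noisy vote counts decide which variations survive. Every round consumes privacy budget, and changing the model or the prompt means returning to the data.

The standard measure of quality is the Wasserstein distance $W_1$ between the real and synthetic data. Gonz\'alez, Fanti and Ramdas \cite{GFR25} proved that PE converges, at a rate that degrades with the embedding dimension $d$. McMillan, Talwar and Zhou \cite{MTZ26} showed that a good generator removes $d$. Their parameter is the \emph{effective rank} $\lambda$: a $1/\lambda$ fraction of the variance of a variation points toward each private record. With $\tilde O(\lambda)$ rounds of voting they obtain two guarantees. If the generator's range has doubling dimension $k$, the error is $\tilde O(\lambda^{1+1/(2k)}(\eps n)^{-1/k})$. If the data form clusters of diameter $r$, separation $\Omega(\lambda r)$ and size $\tilde\Omega(\lambda^{1/4}\sqrt{n/\eps})$, then from a warm start every cluster is found to within $O(\lambda r)$.

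This leaves two basic questions. What is the best accuracy that such a generator makes possible on arbitrary data? And how much interaction between the generator and the data does that accuracy require? We answer the first up to logarithmic factors. The answer to the second is none.

Our benchmark is $\OPT_\kappa$, the least $W_1$-error of any distribution on $\kappa$ points, chosen without regard to privacy.

\begin{theorem}[Informal; see Theorem~\ref{thm:main}]
For each $\gamma\in[1,\sqrt\lambda]$ there is an $(\eps,\delta)$-DP sketch of the dataset, computed with no generator calls, with the following property. From the sketch and any generator of effective rank $\lambda$, one can produce generated samples with $W_1$-error
\[
O(\gamma)\cdot\OPT_\kappa+\tilde O\Big(\frac{\kappa\sqrt\lambda}{\gamma\eps n}\Big)\qquad\text{for every }\kappa .
\]
This takes $\exp(\tilde O(\lambda/\gamma^2))$ generator calls. Polynomially many calls suffice when $\gamma=\sqrt\lambda$. They suffice for every $\gamma$ when the generator also reaches averages of records.
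\end{theorem}

At $\gamma=\sqrt\lambda$, the full theorem improves both guarantees of \cite{MTZ26} while replacing their $\tilde O(\lambda)$ rounds by one release. The rate in doubling dimension $k$ becomes $\tilde O(\sqrt\lambda\,(\eps n)^{-1/k})$, and only the data need be low-dimensional. Clusters of size $\tilde O(1/\eps)$ are found to within $O(\sqrt\lambda\,r)$, with no separation and no warm start. We also obtain a form of the extension to curved manifolds conjectured there (Corollary~\ref{cor:manifold}).

One might expect an algorithm that consults the data between generator calls to do better. In the worst case it cannot.

\begin{theorem}[Informal; see Theorems~\ref{thm:calls} and~\ref{thm:additive}]
Consider any DP algorithm, however interactive, that outputs valid samples and has approximation ratio $\gamma$ for all generators of effective rank $\lambda$. Its additive error is $\Omega(\kappa\sqrt\lambda/(\gamma\eps n))$. To bring its additive error below a constant, it needs $\exp(\Omega(\lambda/\gamma^2))$ generator calls or records.
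\end{theorem}

So with polynomial resources the optimal approximation ratio is $\tilde\Theta(\sqrt\lambda)$. This loss is caused by privacy: without privacy, the same generator can be walked arbitrarily close to every record.

Our contributions are as follows.
\begin{itemize}
\item We give a generator-independent sketch with a dimension-free $W_1$ guarantee on every dataset. Further iterations, restarts and changes of model cost no privacy.
\item We prove nearly matching lower bounds against interactive algorithms, which determine the trade-off among ratio, additive error and generator calls.
\item We give a one-message version for secure aggregation and for local privacy (Theorem~\ref{thm:fed}).
\end{itemize}
These results are theoretical, and we have not optimized constants or logarithms. Our algorithms use PE's generator interface, but they release noisy means of embeddings in place of votes.

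\section{Preliminaries}

Appendix~\ref{app:dp} recalls the standard tools we use. Appendix~\ref{app:related} discusses earlier work and the sources of our techniques, and Appendix~\ref{app:notation} lists notation.

\subsection{The Generator Framework}

As in \cite{MTZ26}, samples are identified with their embeddings in Euclidean space $\R^d$. The dataset $D$ consists of $n\ge2$ records in the unit ball $\B$, and $\mu_D$ is its empirical distribution. A \emph{generator} has a set $\Omega\subseteq\R^d$ of valid samples and two oracles. $\RanAPI$ returns a point of $\Omega\cap\B$. For $y\in\Omega$ and a step size $h>0$, $\VarAPI(y,h)$ returns a random point of $\Omega$, using fresh randomness. Synthetic data must lie in $\Omega$, because an arbitrary vector need not be the embedding of any text or image.

We fix an initial set $S_0$ of $N\ge1$ outputs of $\RanAPI$; the reader may take $N=1$. Throughout, $\eps\in(0,1)$, $\delta\in(0,1/2)$, $\lambda\ge1$, and
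\[
\Lambda:=\ln(n\lambda N/\delta).
\]

\section{Synthetic Data from a Generator-Independent Sketch}

\paragraph{Reachability.}
We describe the generator by how close it can get to each record.

\begin{definition}\label{def:reach}
A point $x$ is \emph{$\lambda$-reachable} from $y\in\Omega\setminus\{x\}$ if, for all $0<h\le\norm{x-y}/\sqrt\lambda$, the sample $Z\sim\VarAPI(y,h)$ satisfies
\[
\Pr\Big[\norm{Z-y}\le h\ \text{ and }\ \ip{Z-y,x-y}\ge h\norm{x-y}/\sqrt\lambda\Big]\ge\tfrac14 .
\]
The \emph{stall radius} $\omega(x)$ of $x\in\B$ is the least $\omega\ge0$ such that $x$ is $\lambda$-reachable from every $y\in\Omega$ with $\omega<\norm{x-y}\le\dist(x,S_0)$.
\end{definition}

The condition of \cite{MTZ26}, with effective rank $\lambda$ and anticoncentration constant $c$, gives $\E\norm{Z-y}^2=s^2$ and $\Pr[\ip{Z-y,x-y}\ge\sqrt{c/\lambda}\,s\norm{x-y}]\ge1/3$ at every scale $s$. Put $h^2=12s^2$. Markov's inequality then shows that $x$ is $(12\lambda/c)$-reachable from $y$. They impose their condition at the random points their algorithm visits. We impose ours at every point no farther than the start, so their setting corresponds to $\omega=0$ on $D$. Our main bound does not require $\omega=0$.

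\paragraph{The benchmark.}
Let $\OPT_\kappa:=\min_{|T|\le\kappa}\frac1n\sum_{x\in D}\dist(x,T)$. We prove a finer bound in terms of
\[
F_\tau(\rho):=\frac1n\min_{T\subset\R^d\text{ finite}}\Big(\tau|T|+\#\{x\in D:\dist(x,T)>\rho\}\Big).
\]
This is the cost of covering $D$ at radius $\rho$ when a ball costs $\tau$ and an uncovered record costs $1$. We allow $T=\emptyset$. So $F_\tau$ is nonincreasing and $\min\{1,\tau/n\}\le F_\tau\le1$.

\subsection{Main Theorem}

\begin{theorem}\label{thm:main}
Let $\gamma\in[1,\sqrt\lambda]$ and $\tau=\lceil C\sqrt\lambda\,\Lambda^3/(\gamma\eps)\rceil$. Algorithm~\ref{alg:sketch} is $(\eps,\delta)$-DP, makes no generator calls, and can be run in time $\mathrm{poly}(d,n\lambda N/\delta)$. For every dataset $D$, generator and initial set $S_0$, Algorithm~\ref{alg:decode} makes at most $nN(C\lambda\Lambda^2)^{\lceil\lambda/\gamma^2\rceil}$ calls and outputs a multiset $S$ of $n$ generated samples such that, with probability at least $1-\delta$,
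\begin{equation}\label{eq:main}
W_1(\mu_D,\mu_S)\le C\int_0^1F_\tau(\rho/\gamma)\,d\rho+\frac5n\sum_{x\in D}\omega(x).
\end{equation}
If $\omega=0$ on $D$, the following hold on the same event.
\begin{enumerate}
\item[(a)] $W_1(\mu_D,\mu_S)\le C(\gamma\,\OPT_\kappa+\kappa\tau/n)$ for every $\kappa\ge1$.
\item[(b)] If $k\ge2$ and $D$ can be covered by $(A/\rho)^k$ balls of radius $\rho$ for all $\rho\le1$, then $W_1(\mu_D,\mu_S)\le C\gamma A(\tau/n)^{1/k}$.
\item[(c)] If $x\in D$ has at least $3\tau$ records within distance $r\ge1/(n\lambda)$, then $\dist(x,S)\le C\gamma r$.
\end{enumerate}
If $\omega=0$ on the convex hull of $D$, then $CnN\lambda\Lambda^2$ calls suffice for (a)--(c), for every $\gamma$.
\end{theorem}

Definition~\ref{def:reach} does not ask variations to have mean $y$, so it applies on curved domains.

\begin{corollary}\label{cor:manifold}
Let $\Omega\subset\B$ be a smooth closed manifold of dimension $k\ge2$ and reach at least $R$, with covering numbers at most $(A/\rho)^k$ for $\rho\le1$. Let $\VarAPI(y,h)$ follow a geodesic from $y$ for length $h$ in a uniformly random direction. If $D\subset\Omega$ and every record is within $R$ of $S_0$, then Theorem~\ref{thm:main} with $\lambda=\gamma^2=12k$ gives error $O(A\sqrt k\,(\Lambda^3/(\eps n))^{1/k})$ using $O(nNk\Lambda^2)$ calls.
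\end{corollary}

Algorithm~\ref{alg:sketch} uses a trusted curator. A linear sketch avoids this, at the price of logarithmic factors and a factor $\gamma$ in the additive term.

\begin{theorem}[One message per user]\label{thm:fed}
There is an $(\eps,\delta)$-DP protocol with public randomness in which each user sends one vector, of dimension $\mathrm{poly}(d,n\lambda N/\delta)$ and computed without the generator, and the server sees only the sum plus Gaussian noise. Suppose $\omega=0$ on $D$. For every $\gamma\in[1,\sqrt\lambda]$ and $\kappa$, with probability at least $9/10$ the server finds a distribution $\nu$ on generated samples with
\[
W_1(\mu_D,\nu)\le C\Big(\Lambda^2\gamma\,\OPT_\kappa+\frac{\Lambda^5\kappa\sqrt\lambda}{\eps n}\Big).
\]
Both call bounds of Theorem~\ref{thm:main} hold up to a factor $O(\Lambda)$. Under local privacy the same holds with $\eps\sqrt n$ in place of $\eps n$.
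\end{theorem}

\subsection{Proof Outline}

Full proofs are in Appendices~\ref{app:main} and~\ref{app:fed}. The sketch groups nearby records into cells of at least $\tau$ records and releases a noisy mean for each cell.

\begin{algo}[Sketch]\label{alg:sketch}
Set $\eps_0=\eps/6$, $\delta_0=\delta/20$ and $\eta=\eps_0/(2\ln(1/\delta_0))$.
\begin{enumerate}
\item Draw a random projection $G:\R^d\to\R^{d'}$ with $d'=O(\Lambda)$ (Appendix~\ref{app:dp}). The \emph{scales} are $r_0=1/(n\lambda),2r_0,4r_0,\dots$, up to the first one that is at least $8$. The \emph{balls} of scale $r$ have radius $r$ and are centered at the points of $(r/\sqrt{d'})\mathbb Z^{d'}$ of norm at most $2+r/2$.
\item Visit the balls in a fixed order of increasing scale. If $m$ unassigned records have their image in the current ball, \emph{open} it with probability $\phi(m)=1/(1+e^{\eta(2\tau-m)})$. If it is opened, those records form a \emph{cell}. Release the center $b_i$ and radius $r_i$ of each opened ball.
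\item Let $n_i$ and $\mu_i$ be the size and mean of cell $i$, with $\mu_i=0$ if it is empty. Release $y_i\sim\cN(\mu_i,\sigma_i^2I_d)$, where $\sigma_i=2r_i\sqrt{2\ln(1.25/\delta_0)}/(\eps_0\tau)$.
\item Renumber the cells in preorder of a minimum spanning tree for the lengths $\ell(i,j)=\norm{b_i-b_j}+r_i+r_j$. Release the prefix sums of $(n_i)$ by the $\eps_0$-DP binary tree mechanism. Round them to integers, replace the last by $n$, and let $\tilde n_i$ be the consecutive differences.
\end{enumerate}
\end{algo}

The vector $y_i$ is about $\sigma_i\sqrt d$ away from the data, so it is useless as a sample. It is accurate along any one direction, however, and choosing between a sample $z$ and a variation $z'$ only involves the direction $z'-z$. At distance $\rho$ from a record, a good variation wins this comparison by a margin of about $\rho/\sqrt\lambda$. Comparisons with accuracy $a$ therefore lead the generator to distance $O(\sqrt\lambda\,a)$. There are two obstacles.

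\paragraph{The directions depend on the noise.}
Each variation depends on earlier comparisons, so a general generator can become correlated with the noise in $y_i$. Splitting $y_i$ into a fresh copy for each of the $\tilde O(\lambda)$ comparisons would lose another factor $\sqrt\lambda$. Lemma~\ref{lem:oracle} gives an oracle that answers all the comparisons from logarithmically many copies.

\paragraph{The mean may be unreachable.}
The generator is only known to move toward actual records $x$, and privacy hides the offset $x-\mu_i$. Treating the offset as error gives ratio $\sqrt\lambda$. To do better, note that a perceptron learning the offset to accuracy $a$ makes fewer than $\norm{x-\mu_i}^2/a^2$ corrections. We do not know where these corrections occur, so we try all possibilities.

\begin{algo}[$\mathrm{Steer}(y,\sigma,a,q,\beta)$]\label{alg:steer}
The input is $y\sim\cN(\mu,\sigma^2I)$. Set $K=\lceil C\lambda\ln^2(2/(a\beta))\rceil$.
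\begin{enumerate}
\item Split $y$ into independent $y',y''\sim\cN(\mu,2\sigma^2I)$. Start the oracle of Lemma~\ref{lem:oracle} on $y'$, for $K$ queries and failure probability $\beta/3$.
\item From each $z\in S_0$ start a branch with $b=0$. Each branch holds its own copy of the oracle and repeats the following $K$ times.
\begin{enumerate}
\item Draw $h$ uniformly from the powers of two in $[a,2]$ and draw $z'\sim\VarAPI(z,h)$. Let $u$ be the unit vector along $z'-z$ (arbitrary if $z'=z$). Get the oracle's estimate $v$ of $\ip{\mu,u}$.
\item Fork over all integers $j$ that keep the sum of $|j|$ along the branch at most $q$. In each fork, set $b\gets b+jau$, and then set $z\gets z'$ if $v+\ip{b-(z+z')/2,u}\ge2a$.
\end{enumerate}
\item Among the final points of all branches, return one closest to $y''$.
\end{enumerate}
\end{algo}

\begin{algo}[Decode]\label{alg:decode}
For each cell $i$, let $z_i$ be any point of $S_0$ if $\gamma r_i\ge1/2$. Otherwise let
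\[
z_i=\mathrm{Steer}\big(y_i,\ \sigma_i,\ 2\gamma r_i/\sqrt\lambda,\ \lceil\lambda/\gamma^2\rceil-1,\ \delta_0/n\big).
\]
Output $\tilde n_i$ copies of each $z_i$. If the number of cells is not in $[1,n]$, or some $\tilde n_i<0$, skip the above and output $n$ copies of a point of $S_0$.
\end{algo}

Each $z_i$ ends within $O(\gamma r_i)$ of its cell, up to the stall radius. It remains to bound the radii and the cost of misplaced mass, and both are controlled by $F_\tau$.

\section{Limits of Interactive Algorithms}

\paragraph{Setting.}
An algorithm may now interleave access to $D$ with generator calls in any way. It may call $\VarAPI$ at any point, including a private record; calls outside $\Omega$ return $\bot$. Only its output must be private, for each fixed generator. The output is a distribution $\nu$ on $\Omega$. This covers the variants of PE in \cite{LGK24,XLB24,GFR25,MTZ26}. Below, $c>0$ is a small absolute constant.

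\begin{theorem}[Generator calls]\label{thm:calls}
Let $\gamma\ge1$, $Q\ge1$, $nQ\le\exp(c\lambda/\gamma^2)$ and $\delta\le1/(4n)$. For every $(\eps,\delta)$-DP algorithm making at most $Q$ calls, there are a generator and a dataset $D\subset\Omega\cap\B$ such that every record is $\lambda$-reachable from every other point of $\Omega$, and
\[
\gamma\,\OPT_1\le\tfrac1{16},\qquad\E\,W_1(\mu_D,\nu)\ge\tfrac14 .
\]
\end{theorem}

\begin{theorem}[Additive error]\label{thm:additive}
Let $\lambda\ge1/c$, $\gamma\ge1$ and $\delta\le\eps/\sqrt\lambda$. Let $\kappa\le e^{c\lambda}$ and $t\le c\sqrt\lambda/(\gamma\eps)$ be positive integers with $\kappa t\le n$. There is a generator with $\omega=0$ on all of $\B$ such that every $(\eps,\delta)$-DP algorithm, with any number of calls, has a dataset on which
\[
\E\,W_1(\mu_D,\nu)\ge\gamma\,\OPT_{\kappa+1}+c\,\kappa t/n .
\]
\end{theorem}

\paragraph{Analysis.}
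For Theorem~\ref{thm:calls} (Appendix~\ref{app:calls}), the offset of each record from the cluster center is a password of $\Theta(\lambda/\gamma^2)$ bits. Every valid sample near the cluster displays a password. A private algorithm cannot copy one from the data, and it has too few calls to guess one. So the enumeration in Algorithm~\ref{alg:steer} is needed, up to a logarithmic factor in the exponent. Theorem~\ref{thm:additive} (Appendix~\ref{app:additive}) is a Wasserstein version of the clustering lower bound of Peter, Tsfadia and Ullman \cite{PTU24}.

\appendix

\section{Differential Privacy Preliminaries}\label{app:dp}

Random variables $X,X'$ are \emph{$(\eps,\delta)$-close} if $\Pr[X\in E]\le e^\eps\Pr[X'\in E]+\delta$ for all events $E$, and vice versa. An algorithm is \emph{$(\eps,\delta)$-DP} if its outputs are $(\eps,\delta)$-close whenever one record is replaced. We use post-processing, basic composition, and the following facts.

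\begin{itemize}
\item \emph{Gaussian mechanism} \cite{DR14}. If $\sigma\ge\norm{\mu-\mu'}\sqrt{2\ln(1.25/\delta)}/\eps$, then $\cN(\mu,\sigma^2I)$ and $\cN(\mu',\sigma^2I)$ are $(\eps,\delta)$-close.
\item \emph{Binary tree mechanism} \cite{DNPR10,CSS11}. All prefix sums of $M$ counts can be released with error $O(\log^2(2M)\log(2M/\beta)/\eps)$, with probability $1-\beta$, so that changing one count by $1$ gives $(\eps,0)$-close outputs.
\item \emph{Johnson--Lindenstrauss lemma.} Fix $n+2$ points. A scaled Gaussian matrix $G$ with $d'=O(\log(n/\beta))$ rows satisfies $\norm{x-x'}\le\norm{Gx-Gx'}\le2\norm{x-x'}$ for all pairs of them, with probability $1-\beta$. We then call $G$ \emph{faithful}. The points will always include the data and the origin. Algorithm~\ref{alg:sketch} uses $\beta=\delta_0$.
\item \emph{Splitting.} Let $y\sim\cN(\mu,\sigma^2I)$. Draw independent $\xi_1,\dots,\xi_m\sim\cN(0,m\sigma^2I)$, with average $\bar\xi$. The vectors $y+\xi_i-\bar\xi$ are jointly Gaussian and uncorrelated, so they are independent samples of $\cN(\mu,m\sigma^2I)$.
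\end{itemize}

\section{Related Works}\label{app:related}

\paragraph{Private Evolution and synthetic data.}
The closest work is \cite{MTZ26}, from which we take the generator model and the contraction calculation behind Lemma~\ref{lem:steer}. It builds on \cite{LGK24,GFR25}. All three analyze algorithms that return to the data in every round. Wasserstein guarantees that adapt to the data without a generator appear in \cite{FMST24,He26,ZAYA26}. Fitting a generator to a statistic that is released once is the idea behind DP-MERF \cite{HAP21}, which trains the generator's weights.

\paragraph{Private clustering.}
Algorithm~\ref{alg:sketch} combines known ideas. Clustering a random projection and then averaging in the original space is from \cite{NSV16,GKM20}. Covering at growing radii is from \cite{JNN20,CNX20}, and our privacy argument for it follows the set cover analysis of \cite{GLM10}. Releasing mass along a short tour is from \cite{BSV24}. The tree of sums in Theorem~\ref{thm:fed} follows \cite{CGKM21}. These clustering algorithms output vectors in $\R^d$, and at constant ratio any such algorithm pays a factor of about $\sqrt d$ in additive error \cite{PTU24}.

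\paragraph{Adaptive queries.}
Private online release of linear queries with the accuracy of the best Gaussian mechanisms is studied in \cite{NTU26} for non-adaptive queries and in \cite{NT26} for adaptive ones. Lemma~\ref{lem:oracle} is a tool of this kind, and we claim no priority for it. We prove it because we need a dimension-free form that only post-processes one noisy vector. The proof uses mistake bounds \cite{HR10} and description length \cite{DFH15,BH15}. The last step of Algorithm~\ref{alg:steer} is a least-squares projection, as in \cite{NTZ13}.

\paragraph{Lower bounds.}
Theorem~\ref{thm:calls} adapts the signature argument of \cite{DNR09,UV11}. The new part is a generator that enforces the signatures while keeping every record reachable. Theorem~\ref{thm:additive} uses fingerprinting \cite{BUV14,PTU24}.

\section{Notation}\label{app:notation}
\begin{itemize}
\item $n$ is the number of records, $d$ the embedding dimension, and $N=|S_0|$.
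\item $\lambda$ is the effective rank, $\omega$ the stall radius, and $\gamma$ the target ratio.
\item $\tau$ is the minimum cell size, $\kappa$ a number of centers, and $k$ an intrinsic dimension.
\item $C$ denotes a large absolute constant, which may differ between occurrences. $\tilde O$ hides powers of $\Lambda$.
\end{itemize}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Adaptive Comparisons from One Noisy Vector}

\begin{lemma}\label{lem:oracle}
Let $K\ge2$ and $\beta\in(0,1/2)$. There is an oracle that receives $y\sim\cN(\mu,\sigma^2I_d)$ and answers $K$ unit vectors $u_1,\dots,u_K$ in turn. Each $u_t$ may depend on $\mu$, on earlier answers and on independent coins. With probability at least $1-\beta$, every answer is within $C\sigma\ln^2(K/\beta)$ of $\ip{\mu,u_t}$.
\end{lemma}

\begin{proof}
Set $L=\lceil2\log_2K\rceil+4$, $s^2=(L+1)\sigma^2$ and $\theta=4s\sqrt{\ln(16KL^2/\beta)}$. Split $y$ into $y_\ell=\mu+g_\ell$ for $0\le\ell\le L$, where the $g_\ell\sim\cN(0,s^2I)$ are independent. For each \emph{level} $1\le\ell\le L$, let $\Delta_\ell=y_{\ell-1}-y_\ell=g_{\ell-1}-g_\ell$ and keep a vector $w_\ell$, initially $0$.

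On query $u$, each level does the following: while $|\ip{\Delta_\ell-\theta w_\ell,u}|>\theta$, add $\pm u$ to $w_\ell$, with the sign of that inner product. Each such \emph{update} lowers the absolute value by $\theta$, so the loop ends. The answer is
\[
\Big\langle y_0-\theta\sum_\ell w_\ell,\,u\Big\rangle=\ip{\mu,u}+\ip{g_L,u}+\sum_\ell\ip{\Delta_\ell-\theta w_\ell,u}.
\]
Its error is at most $|\ip{g_L,u}|+L\theta$. We will show that level $L$ is never updated, so the queries do not depend on $g_L$. Fix the coins used to choose the queries.

\emph{Updates witness correlation.} After $R$ updates at level $\ell$, we have $\ip{\Delta_\ell,w_\ell}\ge\frac\theta2(R+\norm{w_\ell}^2)$. Indeed, adding $v=\pm u$ raises the right side by $\theta+\theta\ip{w_\ell,v}$, and by the update rule it raises the left side by more. Let $R_\ell$ be the total number of updates at level $\ell$. If $R_\ell\ge1$, then the final $w_\ell$ is nonzero, and the AM--GM inequality gives
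\begin{equation}\label{eq:witness}
\ip{\Delta_\ell,w_\ell/\norm{w_\ell}}\ge\theta\sqrt{R_\ell}.
\end{equation}
Write $M_\ell=R_\ell+\dots+R_L$ and $M_{L+1}=0$.

\emph{A crude bound.} The interaction depends on the $g_\ell$ only through their inner products with the queries. Orthonormalize the queries as they arrive. Each new basis vector is determined by coordinates already revealed, so the new coordinate of $\Delta_\ell$ has conditional law $\cN(0,2s^2)$. Except with probability $2KLe^{-\theta^2/(4s^2)}\le\beta/4$, all these coordinates are at most $\theta$ in absolute value. The projection of each $\Delta_\ell$ on the span of the queries then has norm at most $\theta\sqrt K$. Since $w_\ell$ lies in this span, \eqref{eq:witness} gives $R_\ell\le K$. Hence $M_1\le LK$.

\emph{Geometric decay.} Fix $\ell$ and condition on $g_0,\dots,g_{\ell-1}$. These determine $y_0$ and $\Delta_1,\dots,\Delta_{\ell-1}$. An \emph{$\ell$-log} lists the updates at levels $\ell,\dots,L$, each by its query index, level and sign. There are at most $(2KL)^M$ logs of length $M$. From a log we can replay the whole interaction, computing the updates below level $\ell$ and reading off the others. So each log determines the queries and the final $w_{\ell+1}$.

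For $\ell<L$, the vector $\Delta_{\ell+1}\sim\cN(0,2s^2I)$ is independent of the conditioning. The probability that some log, of some length $M\ge1$, yields a nonzero $w_{\ell+1}$ with $\ip{\Delta_{\ell+1},w_{\ell+1}/\norm{w_{\ell+1}}}>\theta\sqrt M/2$ is at most
\[
\sum_{M\ge1}(2KL)^Me^{-\theta^2M/(16s^2)}=\sum_{M\ge1}\Big(\frac\beta{8L}\Big)^M\le\frac\beta{4L}.
\]
The actual log has length $M_\ell$. So, except with probability $\beta/4$, inequality \eqref{eq:witness} gives $R_{\ell+1}\le M_\ell/4$ for all $\ell<L$. Downward induction now gives $M_{\ell+1}\le M_\ell/2$, because
\[
M_{\ell+1}=R_{\ell+1}+M_{\ell+2}\le M_\ell/4+M_{\ell+1}/2 .
\]
Thus $M_L\le LK/2^{L-1}<1$, and the actual $L$-log is empty.

The queries replayed from the empty $L$-log are independent of $g_L$. Except with probability $2Ke^{-\theta^2/(2s^2)}\le\beta/4$, they all satisfy $|\ip{g_L,u_t}|\le\theta$. The error is then at most $(L+1)\theta\le C\sigma\ln^2(K/\beta)$.
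\end{proof}

\subsection{Steering the Generator}

The next lemma says that the generator removes Gaussian noise as if the dimension were $\lambda$.

\begin{lemma}\label{lem:steer}
Let $a\in(0,1]$, $\beta\in(0,1/2)$, and let $q\in[0,\lambda]$ be an integer. Let $y\sim\cN(\mu,\sigma^2I)$ with $\sigma\le a/(C\ln^2(KN/\beta))$. Algorithm~\ref{alg:steer} makes at most $NK(2K+1)^q$ calls. For each fixed $x\in\B$ with $\norm{x-\mu}^2\le(q+1)a^2$, with probability at least $1-\beta$ its output $\hat z$ satisfies
\[
\norm{\hat z-\mu}\le\omega(x)+12\sqrt\lambda\,a .
\]
\end{lemma}

\begin{proof}
At most $(2K+1)^q$ vectors in $\mathbb Z^K$ have $\ell_1$-norm at most $q$. So there are at most $N(2K+1)^q$ branches at any step, and each makes one call.

\emph{The ideal branch.} Follow the branch that starts at the point of $S_0$ nearest to $x$ and chooses $j$ as follows. With $e=\ip{x-\mu-b,u}$, take the integer $j$ of least absolute value such that $|e-ja|\le a$. If $j\ne0$, then $j$ has the sign of $e$ and $|j|a<|e|$. So $\norm{x-\mu-b}^2$ falls by
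\[
2|j|a|e|-j^2a^2>|j|a^2 .
\]
It starts at $(q+1)a^2$ or less. The sum of the $|j|$ is therefore at most $q$, and the algorithm does explore this branch.

The queries on this branch are functions of $x$, $\mu$, earlier answers and independent coins. By Lemma~\ref{lem:oracle}, all its answers are accurate to $a$, except with probability $\beta/3$. In that case $v+\ip{b,u}$ is within $2a$ of $\ip{x,u}$ at every step. No accuracy is needed on the other branches.

\emph{Progress.} We have
\[
\norm{x-z}^2-\norm{x-z'}^2=2\norm{z'-z}\,\ip{x-(z+z')/2,u}.
\]
So when the answers are accurate, an accepted move never increases $\rho:=\norm{x-z}$. Moreover, a move is accepted whenever $\ip{x-(z+z')/2,u}\ge4a$.

Let $I$ be the interval $(\max\{\omega(x),8\sqrt\lambda a\},\dist(x,S_0)]$. Call a step \emph{lucky} if $\rho\notin I$, or if $\rho/(2\sqrt\lambda)<h\le\rho/\sqrt\lambda$ and $z'$ satisfies the event of Definition~\ref{def:reach}. Given the past and the noise, a step is lucky with probability at least $1/(4H)$, where $H\le1+\log_2(2/a)$ is the number of step sizes. By a Chernoff bound, at least $4\lambda\ln(2/a)$ of the $K$ steps are lucky, except with probability $\beta/3$.

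In a lucky step with $\rho\in I$ we have $\ip{x-z,u}\ge\rho/\sqrt\lambda$, and hence
\[
\ip{x-(z+z')/2,u}\ge\rho/\sqrt\lambda-h/2\ge\rho/(2\sqrt\lambda)\ge4a .
\]
The move is accepted, and $\rho^2$ falls by at least $2h\rho/\sqrt\lambda-h^2\ge\rho^2/(2\lambda)$. If $\rho$ stayed in $I$ throughout, we would end with $\rho^2\le4e^{-2\ln(2/a)}=a^2$, a contradiction. So the final point $z^*$ of the ideal branch has $\norm{z^*-x}\le\omega(x)+8\sqrt\lambda a$. As $\norm{x-\mu}\le2\sqrt\lambda a$, we get $\norm{z^*-\mu}\le\omega(x)+10\sqrt\lambda a$.

\emph{Selection.} The final points, and the identity of $z^*$, are independent of $g=y''-\mu$. Let
\[
t=2\sigma\sqrt{\ln(3N(2K+1)^q/\beta)},
\]
which is at most $\sqrt\lambda a$ because $q\le\lambda$. Except with probability $\beta/3$, every final point $z$ has $\ip{g,z-z^*}\le t\norm{z-z^*}$. From $\norm{\hat z-y''}\le\norm{z^*-y''}$ we obtain
\[
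\norm{\hat z-\mu}^2-\norm{z^*-\mu}^2\le2\ip{g,\hat z-z^*}\le2t\big(\norm{\hat z-\mu}+\norm{z^*-\mu}\big).
\]
Hence $\norm{\hat z-\mu}\le\norm{z^*-\mu}+2t$.
\end{proof}

\subsection{Privacy of the Sketch}

Call a decision in Step 2 \emph{wrong} if it opens a ball with $m<\tau$ or leaves closed a ball with $m\ge3\tau$. Each decision is wrong with probability at most $e^{-\eta\tau}$. There are $e^{O(\Lambda^2)}$ balls, and $\eta\tau$ is at least a large multiple of $\Lambda^2$. So no decision is wrong, except with probability $\delta_0$.

\begin{lemma}\label{lem:privacy}
Algorithm~\ref{alg:sketch} is $(\eps,\delta)$-DP. So is the variant that skips all balls with $m=0$, and this variant runs in time $\mathrm{poly}(d,e^\Lambda)$.
\end{lemma}

\begin{proof}
First compare a dataset $D^-$ with $D^+=D^-\cup\{x\}$, keeping all parameters fixed, for a fixed $G$ that is faithful on $D^+$.

A \emph{transcript} is the sequence of decisions in Step 2. Given a transcript, each record belongs to the first opened ball containing its image. Let $m_t$ be the count at step $t$ under $D^-$. Call a step \emph{exposed} if its ball contains $Gx$ and no earlier such ball was opened. Under $D^+$ the count is $m_t+1$ at exposed steps and $m_t$ elsewhere. At most one exposed step is opened. Also,
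\[
1\le\frac{\phi(m+1)}{\phi(m)}\le e^\eta,\qquad1\le\frac{1-\phi(m)}{1-\phi(m+1)}=1+(e^\eta-1)\phi(m)\le e^{2\eta\phi(m)} .
\]
So the transcript probabilities satisfy $P^+\le e^\eta P^-$ and $P^-\le e^{2\eta V}P^+$, where $V$ is the sum of $\phi(m_t)$ over the unopened exposed steps.

Consider the process that starts at $1$, is divided by $1-\phi(m_t)$ at each unopened exposed step, and drops to $0$ at an opened one. Under $D^-$ it is a nonnegative martingale, and its maximum is at least $e^V$. The maximal inequality gives $P^-[V>\ln(1/\delta_0)]\le\delta_0$. Thus the transcripts are $(\eps_0,\delta_0)$-close.

Call a transcript \emph{good} if all its cells have at least $\tau$ records of $D^+$. Under either dataset it is good except with probability $\delta_0$. Given a good transcript, $x$ affects at most one cell $i$. That cell has diameter at most $2r_i$, so removing $x$ moves its mean by at most $2r_i/\tau$ and its size by $1$. The order in Step 4 depends only on the transcript. So the outputs of Steps 3 and 4 are $(2\eps_0,\delta_0)$-close. Composing, and charging $(1+e^{3\eps_0})\delta_0$ for bad transcripts, the full outputs are $(3\eps_0,5\delta_0)$-close.

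A replacement is a removal followed by an insertion, which gives $(\eps,14\delta_0)$. An unfaithful $G$ adds $\delta_0$. Skipping empty balls changes the output law by at most $\delta_0$ in total variation, which adds $(1+e^\eps)\delta_0$. The total is below $\delta$.

Finally, by a volume bound each image lies in $2^{O(d')}$ balls of each scale, and these can be listed coordinate by coordinate in time $2^{O(d')}$.
\end{proof}

\subsection{Quantization and Mass Errors}

Assume from now on that $G$ is faithful, that no decision is wrong, and that the rounded prefix sums have error at most $\tau/4$. As $\tau\ge C\Lambda^3/\eps$, this fails with probability at most $3\delta_0$. Write
\[
F=F_\tau,\qquad\mathcal E=\int_0^1F(\rho/\gamma)\,d\rho .
\]
Since $F$ is nonincreasing and $\gamma\ge1$, for constants $A,B\ge1$ we have
\[
\int_0^BF(\rho/A)\,d\rho\le\int_0^BF(\rho/(A\gamma))\,d\rho\le\max\{A,B\}\,\mathcal E .
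\]
Also $\gamma r_0\le1/n\le\mathcal E$. Let $r(x)$ be the radius of the cell of $x$, with $r(x)=\infty$ if $x$ is unassigned.

\begin{lemma}\label{lem:radii}
Let $s\ge r_0$. Any set of records of diameter at most $s/8$ contains fewer than $3\tau$ records with $r(x)>s$. Consequently $\#\{x:r(x)>s\}\le3nF(s/16)$, and fewer than $3\tau$ records are unassigned.
\end{lemma}

\begin{proof}
Let $r$ be the largest scale not exceeding $s$. Either $r>s/2$ or $r\ge8$, and in both cases the set has diameter at most $r/4$. Its image has diameter at most $r/2$. Each image point has norm at most $2$, so it is within $r/2$ of the center of a ball of scale $r$. That ball contains the whole image. After it is visited, it holds fewer than $3\tau$ unassigned records.

For the second claim, apply the first to the records within $s/16$ of each point of a set attaining $F(s/16)$. For the third, apply it to $D$ with $s=16$.
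\end{proof}

It follows that
\begin{equation}\label{eq:U}
U:=\frac1n\sum_{x\in D}\min\{1,\gamma r(x)\}\le\gamma r_0+3\int_0^1F\Big(\frac\rho{16\gamma}\Big)d\rho=O(\mathcal E).
\end{equation}

\begin{lemma}\label{lem:mst}
The spanning tree in Step 4 has length $O(n\mathcal E/\tau)$.
\end{lemma}

\begin{proof}
Let $\chi(\rho)$ be the number of components of the graph joining cells with $\ell(i,j)\le\rho$. All lengths are at most $52$. By Kruskal's algorithm, the tree has length at most $\int_0^{52}\chi(\rho)\,d\rho$. Every cell has at least $\tau$ records, so $\tau\chi(\rho)\le n$.

Let $\rho\ge8r_0$ and let $T$ attain $F(\rho/8)$. Call cell $i$ \emph{tame} if $r_i\le\rho/8$ and it has a record within $\rho/8$ of a point of $T$. Two tame cells attached to the same point have $\ell(i,j)\le2(r_i+r_j)+\rho/2\le\rho$. So tame cells meet at most $|T|$ components. In any other cell, either all records have $r(x)>\rho/8$, or all are farther than $\rho/8$ from $T$. By Lemma~\ref{lem:radii},
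\[
\tau\chi(\rho)\le nF(\rho/8)+3nF(\rho/128).
\]
Integrating over $\rho$ proves the lemma.
\end{proof}

\subsection{Putting it Together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Privacy and running time are given by Lemma~\ref{lem:privacy}. If there are no cells, then $n<3\tau$, so $\mathcal E\ge1/3$ and \eqref{eq:main} is trivial. Suppose there are $M\ge1$ cells.

Each call to Steer has $a=2\gamma r_i/\sqrt\lambda\in[e^{-O(\Lambda)},1]$. So $K=O(\lambda\Lambda^2)$, which gives the bound on calls. By the choice of $\tau$,
\[
\sigma_i=O\big(r_i\sqrt\Lambda/(\eps\tau)\big)\le a/(C\Lambda^2).
\]
Every $x$ in cell $i$ has $\norm{x-\mu_i}^2\le4r_i^2\le(q+1)a^2$. Condition on the cells, and apply Lemma~\ref{lem:steer} to the record of least stall radius in each. Except with probability $\delta_0$, for all $i$,
\begin{equation}\label{eq:cell}
\norm{z_i-\mu_i}\le\min_{x\in\text{cell }i}\omega(x)+24\min\{1,\gamma r_i\}.
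\end{equation}
For cells with $\gamma r_i\ge1/2$ this holds because $\norm{z_i-\mu_i}\le2$.

We transport $\mu_D$ to $\mu_S$ in three stages.
\begin{enumerate}
\item Move each assigned record to its cell mean, and each unassigned record to $\mu_M$. This costs at most $2U$.
\item Change the weights of the means to $\tilde n_i/n$. By Kantorovich duality and summation by parts, this costs at most $\frac\tau{4n}\sum_{i<M}\norm{\mu_i-\mu_{i+1}}$. As $G$ is faithful, $\norm{\mu_i-\mu_j}\le\ell(i,j)$. As $\ell$ obeys the triangle inequality, the preorder path is at most twice as long as the tree. By Lemma~\ref{lem:mst} the cost is $O(\mathcal E)$.
\item Move each $\mu_i$ to $z_i$. We have $n_i-\tau/2\le\tilde n_i\le n_i+4\tau$, so $0<\tilde n_i\le5n_i$. By \eqref{eq:cell} this costs at most $120U+\frac5n\sum_x\omega(x)$.
\end{enumerate}
Together with \eqref{eq:U}, this proves \eqref{eq:main}.

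For (a), use the optimal $\kappa$ centers as $T$ at every radius. This gives $\mathcal E\le\kappa\tau/n+\gamma\,\OPT_\kappa$.

For (b), let $\rho_*=A(\tau/n)^{1/k}$. Then $F(\rho)\le\min\{1,(\rho_*/\rho)^k\}$ for $\rho\le1$, so $\mathcal E\le2\gamma\rho_*$.

For (c), Lemma~\ref{lem:radii} with $s=16r$ puts some record within $r$ of $x$ in a cell with $r_i\le16r$. That cell has $\tilde n_i>0$, and \eqref{eq:cell} gives $\norm{z_i-x}=O(\gamma r)$.

Finally, if $\omega=0$ on the convex hull of $D$, run Steer with $q=0$ and apply Lemma~\ref{lem:steer} with $x=\mu_i$. This again gives \eqref{eq:cell}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:manifold}]
We use two facts about a manifold of reach at least $R$. For $x,y\in\Omega$, the component of $x-y$ normal to $\Omega$ at $y$ has norm at most $\norm{x-y}^2/(2R)$ \cite[Theorem 4.18]{Fed59}. Unit-speed geodesics have acceleration at most $1/R$ \cite[Proposition 6.1]{NSW08}.

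Let $\rho=\norm{x-y}\le R$ and $h\le\rho/\sqrt\lambda$. The tangential component of $x-y$ has norm at least $\sqrt3\rho/2$. A coordinate of a uniform unit vector $\xi\in\R^k$ exceeds $1/(2\sqrt k)$ with probability at least $1/4$. So with that probability,
\[
\ip{\xi,x-y}\ge\frac{\sqrt3\rho}{4\sqrt k}=\frac{3\rho}{2\sqrt\lambda}.
\]
The endpoint $Z$ of the geodesic with direction $\xi$ satisfies $\norm{Z-y}\le h$ and $\norm{Z-y-h\xi}\le h^2/(2R)\le h/(2\sqrt\lambda)$. Hence $\ip{Z-y,x-y}\ge h\rho/\sqrt\lambda$. So $\omega=0$ on $D$, and Theorem~\ref{thm:main}(b) applies.
\end{proof}

\section{Proof of Theorem~\ref{thm:fed}}\label{app:fed}

\paragraph{The message.}
Draw $G$, faithful with probability $0.99$, and let $J=\lceil\log_2(n\lambda)\rceil$. Partition $\R^{d'}$ into nested cubes of sides $s_j=2^{-j}$ for $1\le j\le J$, all shifted by one uniform vector in $[0,1)^{d'}$. These form a tree whose root, at level $0$, has as children the level-$1$ cubes that meet the ball of radius $2$. Every node has $2^{O(d')}$ children.

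Hash the cubes to $e^{O(\Lambda)}$ slots by a pairwise independent function. With probability $0.99$ it is injective on the children of the nodes that contain data. User $x$ sends the vector with $(1,x)\in\R^{1+d}$ added to the slot of each of the $J$ cubes containing $Gx$. This vector has norm at most $\sqrt2J$. So Gaussian noise of standard deviation $\varsigma=C\Lambda^{3/2}/\eps$ makes the sum private. Under local privacy each user adds this noise, which multiplies $\varsigma$ by $\sqrt n$.

\paragraph{Decoding.}
Let $n_v$, $\tilde n_v$ and $\mu_v$ be the true count, noisy count and mean of the records in cube $v$. With probability $0.99$, the noise in every count is at most $E=O(\varsigma\sqrt\Lambda)$. Let
\[
\tau_j=C\varsigma\sqrt\lambda\,\Lambda^2/(\gamma s_j)\ge E .
\]
Call the root \emph{heavy}. Call a level-$j$ child $v$ of a heavy node heavy if $\tilde n_v\ge2\tau_j$. Then heavy cubes have $n_v\ge\tau_j$, and the other children of heavy nodes have $n_v<3\tau_j$.

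Condition on the noisy counts. For a heavy cube $v$ at level $j$, divide its noisy sum by $\tilde n_v$. The result is an isotropic Gaussian with known standard deviation at most $\varsigma/\tau_j$. Its mean $\mu_v'$ is within $E/\tau_j\le\gamma s_j/\sqrt\lambda$ of $\mu_v$, and hence within $2s_j\sqrt{d'}$ of every record in $v$.

Run Steer on this vector with $a=2\gamma s_j\sqrt{d'/\lambda}$, $q=\lceil\lambda/\gamma^2\rceil-1$ and $\beta=1/(100nJ)$, and call the output $z_v$. At the root, and when $a>1$, take $z_v\in S_0$. By Lemma~\ref{lem:steer}, with probability $0.99$ every $z_v$ is within $O(\gamma s_j\sqrt{d'})$ of all records in $v$. If $\omega=0$ on the convex hull, then $q=0$ suffices, because $\norm{\mu_v-\mu_v'}\le a$.

Let $w_v$ count the records whose deepest heavy node is $v$. The sum of $w$ over the subtree of a heavy cube $v$ is $n_v$. By linear programming, find $\tilde w\ge0$ on the heavy nodes, with total $n$, whose subtree sums are within $E$ of the noisy counts. This is feasible because $w$ is a solution. Output the distribution $\nu$ with mass $\tilde w_v/n$ at $z_v$.

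\paragraph{Error.}
Choose $\kappa$ centers among the records, with average distance at most $2\,\OPT_\kappa$. Let $X_j$ count the records whose level-$j$ cube differs from that of their center. The shift separates $Gx$ from $Gx'$ with probability at most $\norm{Gx-Gx'}_1/s_j$. So for faithful $G$,
\[
\E X_j\le4\sqrt{d'}\,n\,\OPT_\kappa/s_j .
\]

First move each record to the point of its deepest heavy node. At most $3\kappa\tau_j+X_j$ records leave the heavy tree at level $j$, and each moves $O(\gamma s_j\sqrt{d'})$. Records that never leave it move $O(\sqrt{d'}/n)$.

Then change $w$ to $\tilde w$. At most $2E$ units of mass cross the edge from a heavy level-$j$ cube to its parent, and this edge has length $O(\gamma s_j\sqrt{d'})$. There are at most $\kappa+X_j/\tau_j$ such cubes. Altogether,
\[
W_1(\mu_D,\nu)\le\frac{C\sqrt{d'}}n\Big(1+\sum_{j=1}^J\gamma s_j(\kappa\tau_j+X_j)\Big).
\]
The right side has expectation $O(\Lambda^2\gamma\,\OPT_\kappa+\Lambda^{7/2}\kappa\varsigma\sqrt\lambda/n)$. Markov's inequality finishes the proof. \qed

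\section{Proof of Theorem~\ref{thm:calls}}\label{app:calls}

\subsection{The Generator}

Let $r=1/(32\gamma)$ and $q=\lfloor\lambda r^2/2400\rfloor$. Since $nQ\ge2$, the hypothesis makes $\lambda/\gamma^2$ large, so $q=\Theta(\lambda/\gamma^2)$. A point of $\R^{4q+1}$ consists of four \emph{blocks} in $\R^q$ and a \emph{height}. Draw independent uniform passwords $p_1,\dots,p_n\in\{\pm1/\sqrt q\}^q$, and let the records be
\[
x_i=(rp_i,rp_i,rp_i,rp_i,1/2)\in\B .
\]
All records are at distance $2r$ from $(0,0,0,0,1/2)$, so $\gamma\,\OPT_1\le1/16$.

A block $v$ \emph{matches} $i$ if $\norm{v-rp_i}<r/2$, and it is \emph{open} if it matches some $i$. Let $\Omega$ consist of the points that have height $0$ or have an open block. $\RanAPI$ returns the origin.

$\VarAPI(y,h)$ first freezes part of $y$. It freezes a uniformly random open block if there is one, and the height otherwise. It then adds isotropic Gaussian noise of total variance $h^2/12$ to the remaining coordinates, of which there are at most $4q$. The frozen part keeps the result in $\Omega$.

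\begin{lemma}
Every $x_i$ is $\lambda$-reachable from every $y\in\Omega\setminus\{x_i\}$.
\end{lemma}

\begin{proof}
Let $e=x_i-y$, and let $\Pi$ project onto the unfrozen coordinates. There are three cases.
\begin{itemize}
\item No block of $y$ is open. Each block of $e$ has norm at least $r/2$, and its height is $1/2$. So $\norm{\Pi e}^2/\norm e^2\ge r^2/(r^2+1/4)\ge2r^2$.
\item Some but not all blocks are open. Some unfrozen block of $e$ has norm at least $r/2$, and the frozen block has norm at most $5r/2$. So $\norm{\Pi e}^2/\norm e^2\ge1/26$.
\item All blocks are open. With probability $3/4$, a fixed largest block of $e$ is unfrozen, and then $\norm{\Pi e}^2/\norm e^2\ge1/2$.
\end{itemize}
In every case $\norm{\Pi e}^2\ge2r^2\norm e^2$ with probability at least $3/4$. Given such a $\Pi$, the variable $\ip{Z-y,e}$ is a centered Gaussian with standard deviation at least $hr\norm e/\sqrt{24q}\ge10h\norm e/\sqrt\lambda$. It exceeds a tenth of its standard deviation with probability more than $0.46$. By Markov's inequality, $\norm{Z-y}>h$ with probability at most $1/12$. Finally, $\frac34\cdot0.46-\frac1{12}>\frac14$.
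\end{proof}

This generator also satisfies the original assumption of \cite{MTZ26}. Its variations have mean $y$, and its effective rank in their sense is at most $8q/(3r^2)\le\lambda$. With probability at least $3/4$, the variance of $\ip{Z-y,e}$ given $\Pi$ is at least $1/26$ of its unconditional variance. So their anticoncentration condition holds with constant $1/2600$.

\subsection{Putting it Together}

Let $Y$ be a sample from the output $\nu$, and let $E_i$ be the event that some block of $Y$ matches $i$. Let $D^{(i)}$ be $D$ with $x_i$ replaced by a copy of another record.

A fixed block $v$ matches $i$ only if $v\ne0$ and $\ip{p_i,v/\norm v}>\sqrt3/2$. By Hoeffding's inequality this has probability at most $e^{-3q/8}$.

Run the algorithm on $D^{(i)}$ against the generator built without $p_i$. This run is independent of $p_i$. So the probability that a block of one of its queries, or of $Y$, matches $i$ is at most $4(Q+1)e^{-3q/8}$. Couple it with the run on $D^{(i)}$ against the true generator. The two runs agree until a query has a block matching $i$. Hence the same bound holds for $\Pr[E_i]$ in the second run.

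Now apply privacy for each fixed choice of passwords, and then average over the passwords. On $D$ this gives
\[
\Pr[Y\text{ has an open block}]\le n\big(4e(Q+1)e^{-3q/8}+\delta\big)\le\tfrac12
\]
when $c$ is small enough. A point of $\Omega$ with no open block has height $0$, while every record has height $1/2$. So $\E\,W_1(\mu_D,\nu)\ge1/4$ on average over the passwords, and hence for some choice of them. \qed

\section{Proof of Theorem~\ref{thm:additive}}\label{app:additive}

\paragraph{The instance.}
Let $p=\lfloor\lambda/2400\rfloor$ and $\Omega=\R^p\times\R^p$. Let $\VarAPI(y,h)$ add isotropic Gaussian noise of total variance $h^2/12$. As in Appendix~\ref{app:calls}, every point is $\lambda$-reachable from every other. This generator does not depend on the data.

Choose $e_1,\dots,e_\kappa\in\R^p$ of norm $1/2$ with pairwise distances at least $1/2$. Random sign vectors provide these when $\kappa\le e^{p/16}$. Let $\pi$ be the projection onto the ball of radius $1/2$ in $\R^p$, and let $r=1/(200\gamma)$. For $j\le\kappa$ and $i\le t$, draw independent $\theta_j,g_{ji}\sim\cN(0,I/(100p))$ and put $w_{ji}=\theta_j+rg_{ji}$. The dataset consists of the points $(e_j,\pi(w_{ji}))$ and $n-\kappa t$ copies of the origin. Using the centers $(e_j,\pi(\theta_j))$ and $0$,
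\begin{equation}\label{eq:opt}
\gamma\,\E\,\OPT_{\kappa+1}\le\frac{\gamma r\kappa t}{10n}=\frac{\kappa t}{2000n}.
\end{equation}

\paragraph{From Wasserstein error to means.}
Define $f_j(z',z'')=\max\{0,1-4\norm{z'-e_j}\}\,\pi(z'')$. The scalar factors are $4$-Lipschitz, and at most one is nonzero at any point. So $\sum_j\norm{f_j(z)-f_j(y)}\le5\norm{z-y}$. Let
\[
M_j=\frac nt\int f_j\,d\mu_D=\frac1t\sum_i\pi(w_{ji}),\qquad A_j=\pi\Big(\frac nt\int f_j\,d\nu\Big).
\]
Since $\pi$ is $1$-Lipschitz and fixes $M_j$,
\begin{equation}\label{eq:means}
\frac tn\sum_j\norm{A_j-M_j}\le5\,W_1(\mu_D,\nu).
\end{equation}

\paragraph{Fingerprinting.}
Fix $j$ and drop it from the notation. The Gaussian vector $\sum_ig_i-r\theta$ is uncorrelated with every $w_i$, so it is independent of the dataset and of $A$. Therefore
\[
r\,\E\ip{A,\theta}=\sum_i\E\ip{A,g_i}.
\]
Let $A'$ be the estimate when $g_i$ is resampled. It is independent of $g_i$, so $\E\ip{A',g_i}=0$. Given both datasets, $A$ and $A'$ are $(\eps,\delta)$-close. Applying this to the positive and negative parts of $\ip{\cdot,g_i}$ gives
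\[
\E\ip{A,g_i}\le(e^\eps-1)\,\E|\ip{A',g_i}|+\delta\,\E\norm{g_i}\le\frac\eps{10\sqrt p}+\frac\delta{10}\le\frac\eps{5\sqrt p}.
\]
For small $c$ we have $t\le r\sqrt p/(100\eps)$, so $\E\ip{A,\theta}\le0.002$. Since $\E\norm\theta^2=0.01$, we get $\E[\norm\theta\norm{\theta-A}]\ge0.008$.

On the other hand, $\norm{A-M}\le1$ and
\[
\norm{\theta-A}\le\norm{A-M}+\frac rt\sum_i\norm{g_i}+\norm{\theta-\pi(\theta)} .
\]
Splitting according to whether $\norm\theta\le1/2$,
\[
0.008\le\tfrac12\E\norm{A-M}+\frac r{100}+3\,\E\big[\norm\theta^2\mathbf 1\{\norm\theta>1/2\}\big].
\]
The last term is at most $12\,\E\norm\theta^4\le0.0036$. So $\E\norm{A-M}\ge0.005$, and \eqref{eq:means} gives $\E\,W_1(\mu_D,\nu)\ge\kappa t/(1000n)$. Subtracting \eqref{eq:opt} shows that some dataset satisfies the claim. \qed

\end{document}
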